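\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{definiti}{Definition}

\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lipS}{\mathrm{lip}\,\mathcal{S}((\bar c,\bar b),\bar x)}

\begin{document}

\title{Lower bounds and extremal systems for the Lipschitz modulus of the
argmin mapping in convex quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the Lipschitz modulus of the argmin mapping of a
canonically perturbed convex quadratic problem can be when the N\"urnberger
condition fails. We work in the Euclidean space $\R^n$, with constraint vectors
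of norm at most one and the supremum norm on right-hand sides. Suppose that some
minimal KKT set of indices has $n-q$ elements, $q\geq 2$, and that the active
constraints cut its null space in at least $k$ distinct hyperplanes. We show that
the infimum of the modulus over all such problems is
$\sqrt{n-q+\Lambda(k,q)^2}$, where $\Lambda(k,q)$ is the value of an extremal
problem on the inradii of the cells of a hyperplane arrangement. For $q=3$ and
$k=6,9,15$ we solve this problem: $\Lambda(k,3)^2$ equals $10$, $13+6\sqrt2$ and
$31+12\sqrt5$, and the only extremal arrangements are the mirrors of the regular
tetrahedron, the cube and the regular icosahedron. This proves a conjecture of
Bezdek and L\'angi. In every dimension $\Lambda(k,q)>\sqrt{2/\pi}\,k/\sqrt q$,
where the constant cannot be raised above $\sqrt{2/3}$. Moreover, the root
systems $\mathsf F_4$, $\mathsf H_4$, $\mathsf E_6$, $\mathsf E_7$ and
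$\mathsf E_8$ have the largest number of hyperplanes compatible with their
dimension and modulus.
\end{abstract}

\section{Introduction}

This work starts from a question about the metric projection on a polyhedral
convex set whose right-hand side is perturbed. If many constraints are active at
the projected point, how stable can the projection be, and which constraint
systems are the most stable ones? We study the question for the \emph{argmin
mapping} $\mathcal S:\R^n\times\R^m\rightrightarrows\R^n$ given by
\begin{equation}
\mathcal S(c,b):=\arg\min\left\{\tfrac12x'Qx+c'x:\ a_i'x\leq b_i,\
i=1,\dots,m\right\}. \label{eq_S}
\end{equation}
Here the symmetric positive semidefinite matrix $Q$ and the vectors $a_i$ are
fixed, and the prime stands for transposition. For $Q=I_n$, the only element of
$\mathcal S(-z,b)$ is the Euclidean projection of $z$ on the feasible set.

The Lipschitz continuity of this projection is due to Yen \cite{Yen}. In linear
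programming, $\mathcal S$ has the Aubin property exactly when the
\emph{N\"urnberger condition} (NC) holds \cite{CKLP}, and its Lipschitz modulus
was computed in \cite{CGP}. Our point of departure is the recent paper of
C\'anovas, Fukushima and Parra \cite{CFP}, which dispenses with the NC. It
expresses the Lipschitz modulus of (\ref{eq_S}) as a maximum over all linearly
independent sets of active constraints that contain a \emph{minimal
Karush--Kuhn--Tucker (KKT) set}. See \cite{LLY} for the complexity of computing
Lipschitz constants of parametric quadratic programs.

Our aim is to find the limits of this stability without the NC. Under the NC the
modulus may stay bounded while the number of active constraints grows
(Example~\ref{Exa_NC}). Suppose instead that a minimal KKT set has only $n-q$
elements, $q\geq2$, and that the active constraints cut its $q$-dimensional null
space in at least $k$ distinct hyperplanes. With the Euclidean norm in $\R^n$,
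the supremum norm in $\R^m$ and $\|a_i\|\leq1$ for all $i$, we prove that the
best possible lower bound on the modulus is
\begin{equation*}
\sqrt{n-q+\Lambda(k,q)^2}.
\end{equation*}
Here $\arcsin(1/\Lambda(k,q))$ is the supremum of those radii for which some $k$
great subspheres divide the unit sphere of $\R^q$ into cells that all contain a
cap of that radius. Our main result (Theorem~\ref{Th_main}) is
\begin{equation}
\Lambda(6,3)^2=10,\qquad \Lambda(9,3)^2=13+6\sqrt2,\qquad
\Lambda(15,3)^2=31+12\sqrt5, \label{eq_values}
\end{equation}
together with the uniqueness of the extremal arrangements, which consist of the
mirrors of the Platonic solids. In arbitrary dimension we obtain
\begin{equation*}
0.79\,\frac{k}{\sqrt q}<\Lambda(k,q)<1.27\,\frac{k}{\sqrt q}
\qquad(k\geq q\geq2).
\end{equation*}
The precise form of the lower bound is accurate enough to give exact answers in
dimensions four to eight. For instance, consider the projection in $\R^8$ at a
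feasible point, with unit constraint vectors. If its modulus is at most
$\sqrt{1240}$, then at most $120$ pairwise nonparallel constraints are active,
and the root system $\mathsf E_8$ attains this number.

The closest antecedent on the geometric side is the paper of Bezdek and L\'angi
\cite{BL}. They posed the inradius problem for $q=3$, solved it for $k\leq4$, and
conjectured the three values (\ref{eq_values}) in \cite[Conjecture~1]{BL}. As far
as we know, none of the three had been established. Their general estimate
amounts to a lower bound of order $\sqrt k$ on $\Lambda(k,3)$, whereas we obtain
$k/2$. For general $q$, related information comes from bounds on the number of
nonparallel columns of a matrix with given circuit imbalance
\cite{DEPRS,KL}. The bound of Kroeker and Lund \cite{KL} yields a lower estimate
of order $k/q^2$ for $\Lambda=\Lambda(k,q)$. The diameter bound of Dadush and
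H\"ahnle \cite{DH}, applied to a zonotope, yields
$k=O(q\Lambda(1+\ln\Lambda))$. Like \cite{DH}, our Section~4 uses the classical
comparison between the surface area and the volume of a convex set containing a
ball. The proof of (\ref{eq_values}) is different. It combines an inequality on
dihedral angles with Langer's incidence inequality \cite{Langer} and a
classification theorem of Panov \cite{Panov}.

The paper is organized as follows. Section~2 recalls the formula of \cite{CFP}
and introduces a constant attached to a hyperplane arrangement. Section~3 reduces
the search for the least modulus to the minimization of that constant. Section~4
deals with arbitrary dimension. Section~5 develops the tools for arrangements of
planes, and Section~6 proves the main result. Section~7 returns to the metric
projection and states what is left open.

\section{Preliminaries and first results}

We write $\|\cdot\|$ for the Euclidean norm and measure parameters by
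$\|(c,b)\|:=\max\{\|c\|,\|b\|_\infty\}$. Multiplying all the data of
(\ref{eq_S}) by a positive number divides the Lipschitz modulus by that number,
so any lower bound requires a normalization.

\medskip\noindent\textbf{Assumption:} Throughout the paper, $\|a_i\|\leq1$ for
$i=1,\dots,m$.

\subsection{The Lipschitz modulus and the N\"urnberger condition}

Let $\bar x\in\mathcal S(\bar c,\bar b)$. The \emph{Lipschitz modulus} $\lipS$ is
the infimum of those $\kappa\geq0$ such that
\begin{equation*}
d(x^2,\mathcal S(c^1,b^1))\leq\kappa\,\|(c^1,b^1)-(c^2,b^2)\|
\end{equation*}
for all $(c^1,b^1)$, $(c^2,b^2)$ near $(\bar c,\bar b)$ and all
$x^2\in\mathcal S(c^2,b^2)$ near $\bar x$. The \emph{Aubin property} means that
this modulus is finite.

A set $D$ of indices active at $\bar x$ is a \emph{KKT set} if
$-(Q\bar x+\bar c)\in\mathrm{cone}\{a_i,\ i\in D\}$, where
$\mathrm{cone}\,\emptyset=\{0\}$. We denote by $\mathcal M$ the family of
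inclusion-minimal KKT sets, and by $\mathcal L$ the family of KKT sets whose
vectors $a_i$ are linearly independent. Carath\'eodory's theorem gives
$\mathcal M\subset\mathcal L$. Let $A_D$ be the matrix with rows $a_i'$,
$i\in D$, and put
\begin{equation*}
M_D:=\begin{pmatrix}Q&A_D'\\ A_D&0\end{pmatrix},\qquad M_\emptyset:=Q.
\end{equation*}

\begin{theo}[{\cite[Theorem 3, Propositions 1, 2 and 6]{CFP}}]\label{Th_CFP}
If $\mathcal S$ has the Aubin property at $((\bar c,\bar b),\bar x)$, then $M_D$
is nonsingular for every $D\in\mathcal L$, and
\begin{equation}
\lipS=\max_{D\in\mathcal L}\ \max_{\|\alpha\|\leq1,\ \|\beta\|_\infty\leq1}
\left\|\begin{pmatrix}I_n&0\end{pmatrix}M_D^{-1}\binom{\alpha}{\beta}\right\|.
\label{eq_formula}
\end{equation}
The Aubin property holds, in particular, if $Q$ is positive definite and some
point satisfies all the nominal constraints strictly (Slater condition).
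\end{theo}

The NC consists of the Slater condition and the requirement that $|D|=n$ for all
$D\in\mathcal M$. The following notions quantify its failure.

\begin{definiti}
Let $D_0\in\mathcal M$ and $X:=\ker A_{D_0}$, with $X=\R^n$ if $D_0=\emptyset$.
The \emph{deficiency} of $D_0$ is $q:=\dim X=n-|D_0|$. The \emph{traces} of $D_0$
are the distinct hyperplanes of $X$ of the form $X\cap a_i^\perp$, where $i$ is
active at $\bar x$ and $X\not\subset a_i^\perp$.
\end{definiti}

\begin{rem}\label{Rem_traces}\upshape
$(i)$ If $q\geq2$ and every set of at most $n$ active vectors is linearly
independent, then each active index outside $D_0$ gives a different trace.

$(ii)$ For the metric projection at a feasible point we have
$\mathcal M=\{\emptyset\}$ and $q=n$. The traces are then the hyperplanes
$a_i^\perp$ of all nonzero active vectors.
\end{rem}

\subsection{Hyperplane arrangements}

An \emph{arrangement} is a set $\HH=\{H_1,\dots,H_k\}$ of $k\geq1$ distinct
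hyperplanes through the origin of $\R^q$, or of any $q$-dimensional Euclidean
space. Let $u_j$ be a unit normal of $H_j$. The arrangement is \emph{essential}
if the $u_j$ span the space. Its \emph{chambers} are the connected components of
the complement of $\bigcup_jH_j$. If $\varepsilon_j\in\{-1,1\}$ is the sign of
$u_j'x$ on the chamber $C$, then
\begin{equation*}
P_C:=\{v:\ \varepsilon_ju_j'v\geq1,\ j=1,\dots,k\}
\end{equation*}
is a nonempty polyhedron. We define
\begin{equation*}
\rho(\HH):=\max_Cd(0,P_C)
\end{equation*}
and, for $q\geq2$,
\begin{equation*}
\Lambda(k,q):=\inf\{\rho(\HH):\ \HH\text{ consists of $k$ hyperplanes of }\R^q\}.
\end{equation*}
A spherical cap with center $x$ and radius $\omega\leq\pi/2$ lies in
$\mathrm{cl}\,C$ if and only if $\varepsilon_ju_j'x\geq\sin\omega$ for all $j$.
Hence $\arcsin(1/\rho(\HH))$ is the smallest inradius of the cells cut by $\HH$
on the unit sphere.

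Call $E\subset\{1,\dots,k\}$ \emph{independent} if the rows $u_j'$, $j\in E$,
form a matrix $U_E$ of full row rank. In that case put
$U_E^+:=U_E'(U_EU_E')^{-1}$, so that $U_E^+\beta$ is the least-norm solution of
$U_Ex=\beta$. We write
$\|U_E^+\|:=\max_{\|\beta\|_\infty\leq1}\|U_E^+\beta\|$, with
$\|U_\emptyset^+\|:=0$.

\begin{lem}\label{Lem_rho}
For every arrangement, $\rho(\HH)=\max\{\|U_E^+\|:\ E\text{ independent}\}$.
\end{lem}

\begin{dem}
A minimal face of $P_C$ has the form $\{v:U_Ev=\varepsilon_E\}$ with $E$
independent. It contains $U_E^+\varepsilon_E$, which proves `$\leq$'.

Conversely, let $E\neq\emptyset$ be independent and $G:=U_EU_E'$. The convex
function $\|U_E^+\beta\|^2=\beta'G^{-1}\beta$ attains its maximum over the unit
cube at some $\varepsilon\in\{-1,1\}^E$. By first-order optimality,
$\lambda:=G^{-1}\varepsilon$ satisfies $\varepsilon_j\lambda_j\geq0$ for
$j\in E$. Put $y:=U_E^+\varepsilon=U_E'\lambda$. The nonempty open cone
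$\{x:\varepsilon_ju_j'x>0,\ j\in E\}$ contains a chamber $C$, and each
$v\in P_C$ satisfies
\begin{equation*}
y'v=\sum_{j\in E}|\lambda_j|\,\varepsilon_ju_j'v\geq\sum_{j\in E}|\lambda_j|
=\lambda'\varepsilon=\|y\|^2.
\end{equation*}
Therefore $d(0,P_C)\geq\|y\|=\|U_E^+\|$.
\end{dem}

\begin{rem}\label{Rem_rho}\upshape
$(i)$ By Lemma~\ref{Lem_rho}, deleting hyperplanes does not increase $\rho$.
Thus $\Lambda(k,q)$ is nondecreasing in $k$.

$(ii)$ The quantity $\rho^2$ is additive under products of arrangements in
orthogonal spaces, because the sets $P_C$ are then Cartesian products.

$(iii)$ If two hyperplanes of $\HH$ bound a wedge of angle $\theta$, then
$\rho(\HH)\geq1/\sin(\theta/2)$. Consequently
$\Lambda(k,2)=1/\sin(\pi/(2k))$, a value attained by equally spaced lines.
\end{rem}

A \emph{reflection arrangement} is the set of mirrors of a finite reflection
group. We refer to \cite[Chapters 1 and 2]{Hum} for their basic properties and
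classification.

\begin{prop}\label{Prop_Cox}
Let $\HH$ be an essential reflection arrangement, and let $G$ be the Gram matrix
of its simple roots, normalized to unit length. Then
$\rho(\HH)^2=\mathbf1'G^{-1}\mathbf1$, where $\mathbf 1=(1,\dots,1)'$.
\end{prop}

\begin{dem}
All chambers are congruent, so it suffices to consider the fundamental chamber
$C$. Let $u_1,\dots,u_k$ be the positive unit roots, the first $q$ being simple,
and let $z:=\sum_{j=1}^ku_j$. For $i\leq q$, the reflection in $H_i$ changes the
sign of $u_i$ and permutes the other positive roots. It therefore maps $z$ to
$z-2u_i$, which means that $u_i'z=1$. Hence
$\|z\|^2=\mathbf1'G^{-1}\mathbf1$.

Each $u_j$ is a nonnegative combination of simple roots, and its coefficients
add up to at least $\|u_j\|=1$. Thus $z\in P_C$, and
$z=\sum_{i\leq q}\lambda_iu_i$ with $\lambda_i\geq0$. Any $v\in P_C$ satisfies
$z'v\geq\sum_i\lambda_i=\|z\|^2$, so $d(0,P_C)=\|z\|$.
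\end{dem}

The mirrors of the regular tetrahedron, the cube and the regular icosahedron form
the arrangements $\mathsf A_3$, $\mathsf B_3$ and $\mathsf H_3$, with $6$, $9$
and $15$ planes. In these cases $G_{12}=-\frac12$, $G_{13}=0$ and $G_{23}=-g$,
where $g=\cos\frac\pi3,\cos\frac\pi4,\cos\frac\pi5$, respectively. This gives
$\rho^2=2+(\frac32+g)^2/(\frac34-g^2)$, that is,
\begin{equation}
\rho(\mathsf A_3)^2=10,\qquad\rho(\mathsf B_3)^2=13+6\sqrt2,\qquad
\rho(\mathsf H_3)^2=31+12\sqrt5. \label{eq_platonic}
\end{equation}
For the types $\mathsf A_q$, $\mathsf D_q$, $\mathsf E_q$ with Coxeter number $h$
one has $k=qh/2$, and the Freudenthal--de Vries formula \cite{FdV} for the norm
of the sum of the positive roots reads
\begin{equation}
\rho^2=\frac{qh(h+1)}6=\frac23\left(1+\frac1h\right)\frac{k^2}q. \label{eq_ADE}
\end{equation}

\section{Reduction to the traces of a minimal KKT set}

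The next theorem gives a lower bound on the modulus that involves only the
deficiency and the traces, and shows that no better bound of this kind exists.

\begin{theo}\label{Th_red}
Let $2\leq q\leq n$.

$(i)$ If $D_0\in\mathcal M$ has deficiency $q$ and its traces form an arrangement
$\HH$, then
\begin{equation}
\lipS^2\geq n-q+\rho(\HH)^2. \label{eq_red}
\end{equation}

$(ii)$ Let $\HH$ be any arrangement in $\R^q$ and $\gamma\geq1$. There is a
problem with $Q=\gamma I_n$ and unit vectors $a_i$ whose only minimal KKT set has
deficiency $q$ and traces $\HH$, and for which
\begin{equation*}
\lipS^2\leq n-q+\rho(\HH)^2+\gamma^{-2}.
\end{equation*}
If $\HH$ is essential, this problem satisfies (\ref{eq_red}) with equality.
\end{theo}

\begin{dem}
$(i)$ We may assume that the modulus is finite, so Theorem~\ref{Th_CFP} applies.
Choose one active index $j$ for each trace. Write the orthogonal projection of
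$a_j$ on $X=\ker A_{D_0}$ as $\sigma_ju_j$, with $\|u_j\|=1$ and
$0<\sigma_j\leq1$. Lemma~\ref{Lem_rho} provides an independent set $E$ of these
indices and $\beta\in[-1,1]^E$ such that
\begin{equation}
x\in X\text{ and }u_j'x=\beta_j\text{ for all }j\in E\quad\Longrightarrow\quad
\|x\|\geq\rho(\HH). \label{eq_far}
\end{equation}
The set $D:=D_0\cup E$ belongs to $\mathcal L$. Define $B:\R^D\to\R^n$ by
\begin{equation*}
B\zeta:=\begin{pmatrix}I_n&0\end{pmatrix}M_D^{-1}\binom0\zeta.
\end{equation*}
The second block row of $M_D$ gives $A_DB\zeta=\zeta$.

Take $\zeta_i:=0$ for $i\in D_0$ and $\zeta_j:=\sigma_j\beta_j$ for $j\in E$.
Then $\|B\zeta\|\geq\rho(\HH)$ by (\ref{eq_far}). For $i\in D_0$, the coordinate
vector $e_i\in\R^D$ satisfies $a_i'Be_i=1$, whence $\|Be_i\|\geq1$. The mean of
$\|B(\zeta+\sum_{i\in D_0}\pm e_i)\|^2$ over all choices of signs is
\begin{equation*}
\|B\zeta\|^2+\sum_{i\in D_0}\|Be_i\|^2\geq\rho(\HH)^2+n-q.
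\end{equation*}
All the vectors $\zeta+\sum_{i\in D_0}\pm e_i$ lie in the unit cube, so
(\ref{eq_formula}) yields (\ref{eq_red}).

$(ii)$ Identify $\R^q$ with $\R^q\times\{0\}\subset\R^n$, and orient the unit
normals $u_j$ so that they are all negative on one chamber. Take as constraint
vectors the $u_j$ and the coordinate vectors $e_{q+1},\dots,e_n$, and let $D_0$
index the latter. Put $\bar b:=0$ and $\bar c:=-\sum_{i>q}e_i$. Then the Slater
condition holds, $\bar x=0$, $\mathcal M=\{D_0\}$, and $\mathcal L$ consists of
the sets $D=D_0\cup E$ with $E$ independent. If $\Pi_D$ is the orthogonal
projector on $\ker A_D$, then
\begin{equation*}
\begin{pmatrix}I_n&0\end{pmatrix}M_D^{-1}\binom\alpha\beta
=\gamma^{-1}\Pi_D\alpha+\binom{U_E^+\beta_E}{\beta_{D_0}},
\end{equation*}
and the two summands are orthogonal. Hence the square of the inner maximum in
(\ref{eq_formula}) is $n-q+\|U_E^+\|^2$ if $|E|=q$, and
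$n-q+\|U_E^+\|^2+\gamma^{-2}$ otherwise. Lemma~\ref{Lem_rho} gives the first
assertion.

Let $\HH$ be essential and $|E|<q$. Choose $j\notin E$ such that
$F:=E\cup\{j\}$ is independent. For $\beta\in[-1,1]^E$, the vector
$y:=U_F^+(\beta,0)$ solves $U_Ey=\beta$, so $\|y\|\geq\|U_E^+\beta\|$. Moreover
$\|U_F^+e_j\|\geq1$. Thus one of the vectors $y\pm U_F^+e_j$ has squared norm at
least $\|U_E^+\beta\|^2+1$. It follows that
$\|U_E^+\|^2+\gamma^{-2}\leq\|U_F^+\|^2\leq\rho(\HH)^2$, which proves the second
assertion.
\end{dem}

Together with Remark~\ref{Rem_rho}$(i)$, this gives the following.

\begin{cor}\label{Cor_inf}
Let $2\leq q\leq n$ and $k\geq1$. The infimum of $\lipS$ over all problems
(\ref{eq_S}) having a minimal KKT set of deficiency $q$ with at least $k$ traces
equals $\sqrt{n-q+\Lambda(k,q)^2}$.
\end{cor}

For $q=2$ this infimum is explicit by Remark~\ref{Rem_rho}$(iii)$.

\section{A lower bound in arbitrary dimension}

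\begin{theo}\label{Th_gauss}
For all $q\geq2$ and $k\geq1$,
\begin{equation*}
\Lambda(k,q)\geq\mu_qk,\qquad\text{where }\
\mu_q:=\frac{\Gamma(q/2)}{\sqrt\pi\,\Gamma((q+1)/2)}>\sqrt{\frac2{\pi q}}.
\end{equation*}
\end{theo}

\begin{dem}
Let $\HH$ consist of $k$ hyperplanes, and let $\varphi$ be the standard Gaussian
density on $\R^q$. For each chamber $C$ take $v_C\in P_C$ with
$\|v_C\|\leq\rho(\HH)$. The field $x\mapsto\varphi(x)v_C$ has divergence
$-(v_C'x)\varphi(x)$, and the inner unit normal $\nu$ of each facet of $C$
satisfies $\nu'v_C\geq1$. By the divergence theorem, which applies because of the
decay of $\varphi$,
\begin{equation*}
\int_{\mathrm{bd}\,C}\varphi\leq\int_{\mathrm{bd}\,C}(\nu'v_C)\varphi
=\int_C(v_C'x)\varphi(x)\,dx\leq\rho(\HH)\int_C\|x\|\varphi(x)\,dx.
\end{equation*}
Almost every point of $H_j$ lies on the boundary of exactly two chambers, and
$\int_{H_j}\varphi=1/\sqrt{2\pi}$. Summing over the chambers we get
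\begin{equation*}
\frac{2k}{\sqrt{2\pi}}\leq\rho(\HH)\int_{\R^q}\|x\|\varphi(x)\,dx.
\end{equation*}
The last integral equals $\sqrt2\,\Gamma((q+1)/2)/\Gamma(q/2)$, and it is smaller
than $\sqrt q$ by the Cauchy--Schwarz inequality.
\end{dem}

This bound has the right order in both parameters, and its constant is close to
optimal.

\begin{prop}\label{Prop_upper}
$(i)$ If $k\geq q\geq2$, then $\Lambda(k,q)<1.27\,k/\sqrt q$.

$(ii)$ The largest constant $K$ such that $\Lambda(k,q)\geq Kk/\sqrt q$ for all
$k$ and $q$ satisfies $0.797<\sqrt{2/\pi}\leq K\leq\sqrt{2/3}<0.817$.
\end{prop}

\begin{dem}
$(i)$ Let $\ell:=\lfloor q/2\rfloor$. Put $\tilde k:=k$ if $q$ is even and
$\tilde k:=k-1$ if $q$ is odd. Write $\tilde k=k_1+\dots+k_\ell$ with integers
$k_i\geq2$ differing by at most one. Since $\tilde k\geq2\ell$,
\begin{equation*}
\sum_ik_i^2\leq\frac{\tilde k^2}\ell+\frac\ell4
\leq\frac{17}{16}\,\frac{\tilde k^2}\ell.
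\end{equation*}
Take the product of $\ell$ planar arrangements of $k_i$ equally spaced lines. If
$q$ is odd, add the remaining coordinate hyperplane. By concavity of the sine,
$1/\sin^2(\pi/(2k_i))\leq k_i^2/2$. For even $q$, Remark~\ref{Rem_rho} now gives
$\rho^2\leq\frac{17}{16}k^2/q$. For odd $q$ we have $\ell\geq q/3$, and then
\begin{equation*}
\rho^2\leq1+\frac{51}{32}\,\frac{(k-1)^2}q\leq\frac{51}{32}\,\frac{k^2}q.
\end{equation*}
Finally, $\sqrt{51/32}<1.27$.

$(ii)$ Use Theorem~\ref{Th_gauss}, and apply (\ref{eq_ADE}) to $\mathsf A_q$,
where $h=q+1$, letting $q\to\infty$.
\end{dem}

For several reflection arrangements, Theorem~\ref{Th_gauss} loses less than one
hyperplane. In the following table, $\rho^2$ comes from
Proposition~\ref{Prop_Cox} and (\ref{eq_ADE}), and the last column is rounded.
\begin{equation*}
\begin{array}{c|c|c|c|c|c}
\text{type}&q&k&\rho^2&\mu_q&\rho/\mu_q\\ \hline
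\mathsf A_4&4&10&20&4/(3\pi)&10.537\\
\mathsf D_4&4&12&28&4/(3\pi)&12.468\\
\mathsf F_4&4&24&56+36\sqrt2&4/(3\pi)&24.363\\
\mathsf H_4&4&60&332+144\sqrt5&4/(3\pi)&60.256\\
\mathsf A_5&5&15&35&3/8&15.776\\
\mathsf D_5&5&20&60&3/8&20.656\\
\mathsf D_6&6&30&110&16/(15\pi)&30.890\\
\mathsf E_6&6&36&156&16/(15\pi)&36.786\\
\mathsf E_7&7&63&399&5/16&63.920\\
\mathsf E_8&8&120&1240&32/(35\pi)&120.998
\end{array}
\end{equation*}

\begin{cor}\label{Cor_exc}
Let $q$, $k$ and $\rho$ be taken from a row of the table, and let $n\geq q$.
Among the problems with $\lipS^2\leq n-q+\rho^2$, the largest possible number of
traces of a minimal KKT set of deficiency $q$ is exactly $k$.
\end{cor}

\begin{dem}
By Theorems~\ref{Th_red}$(i)$ and~\ref{Th_gauss}, the number of traces is at most
$\rho/\mu_q$, which is less than $k+1$. In the tightest case, $\mathsf E_8$, this
follows from $1240\pi^2<12238.4<(3872/35)^2$. The value $k$ is attained by
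Theorem~\ref{Th_red}$(ii)$.
\end{dem}

The next example shows that the growth of the modulus is caused by the failure of
the NC, and not just by the number of active constraints.

\begin{exa}\label{Exa_NC}\upshape
Let $n=3$, $Q=I_3$, $\bar b=0$ and
$a_i=(\cos\psi_i,\sin\psi_i,1)'/\sqrt2$. The angles $\psi_1,\dots,\psi_m$ are
distinct and lie in the three arcs $|\psi-2\pi l/3|\leq\pi/12$, $l=0,1,2$, each
arc containing at least one of them.

For $\bar c=(0,0,-1)'$ we have $\bar x=0$, and $D$ is a KKT set exactly when it
meets all three arcs. So the NC holds, and $\mathcal L$ consists of the triples
with one angle in each arc. For such a triple the matrix in (\ref{eq_formula}) is
$(0\ \ A_D^{-1})$. By compactness of the arcs, the modulus is bounded by a
constant independent of $m$.

For $\bar c=0$, the solution and the active constraints are the same, but
$\mathcal M=\{\emptyset\}$. Now the modulus is at least $\mu_3m=m/2$.
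\end{exa}

\section{Arrangements of planes}

In this section $\HH$ consists of $k\geq2$ planes of $\R^3$. A \emph{vertex} is a
line of the form $p=H_i\cap H_j$, $i\neq j$. Its \emph{multiplicity} $r_p$ is the
number of planes of $\HH$ containing it. We denote by $t_r$ the number of
vertices of multiplicity $r$, and put
\begin{equation*}
N:=\sum_rr\,t_r,\qquad s:=N-\frac{k(k+3)}3.
\end{equation*}
Thus $N$ counts the incidences between vertices and planes. Counting pairs of
planes gives
\begin{equation}
\sum_rr(r-1)t_r=k(k-1). \label{eq_pairs}
\end{equation}

\subsection{An inequality for the dihedral angles}

The following proposition is the key tool. It turns an upper bound on $\rho(\HH)$
into a linear inequality in the numbers $t_r$.

\begin{prop}\label{Prop_angles}
Assume that $\rho(\HH)^2\leq1+R^2$ with $R>0$. Then $\cot(\pi/(2r))\leq R$
whenever $t_r>0$, and
\begin{equation}
\sum_rr\,\tau_r\,t_r\leq\frac{k\pi}2,\qquad\text{where }\
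\tau_r:=\arcsin\frac{\cot(\pi/(2r))}R. \label{eq_angles}
\end{equation}
If equality holds in (\ref{eq_angles}), then $\HH$ is a reflection arrangement.
\end{prop}

\begin{dem}
The planes through a vertex $p$ form consecutive dihedral angles
$\theta_{p,1},\dots,\theta_{p,r_p}$ with sum $\pi$. By
Remark~\ref{Rem_rho}$(iii)$, these angles belong to the interval
$J:=\{\theta\in(0,\pi):\cot(\theta/2)\leq R\}$. So does their mean $\pi/r_p$,
which proves the first assertion. The function
\begin{equation*}
f(\theta):=\arcsin\frac{\cot(\theta/2)}R
\end{equation*}
is strictly convex on $J$, since $\cot(\theta/2)$ is strictly convex and
$\arcsin$ is convex and strictly increasing on $[0,1]$.

Fix $j$. In the affine plane $\Omega:=\{x:u_j'x=1\}$, let $Z$ be the closed disc
with center $u_j$ and radius $R$. Given a vertex $p\subset H_j$, take a unit
vector $w$ orthogonal to $p$ and to $u_j$. Up to sign, the normals of the other
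planes through $p$ are $u_i=\cos\phi_i\,u_j+\sin\phi_i\,w$ with $0<\phi_i<\pi$.
For $x\in\Omega$,
\begin{equation*}
|u_i'x|\leq1\quad\Longleftrightarrow\quad
-\cot\frac{\phi_i}2\leq w'x\leq\cot\frac{\pi-\phi_i}2.
\end{equation*}
All these intervals contain $0$. Hence the union over $i$ of the corresponding
subsets of $\Omega$ is the strip
\begin{equation*}
W_p:=\left\{x\in\Omega:\ -\cot\frac{\theta^-_{j,p}}2\leq w'x
\leq\cot\frac{\theta^+_{j,p}}2\right\}.
\end{equation*}
Here $\theta^-_{j,p}:=\min_i\phi_i$ and $\theta^+_{j,p}:=\pi-\max_i\phi_i$ are
the two dihedral angles at $p$ adjacent to $H_j$. The interior of $W_p$ in
$\Omega$ meets the boundary circle of $Z$ in arcs of total angle
$2f(\theta^-_{j,p})+2f(\theta^+_{j,p})$.

Let $p\neq\tilde p$ be vertices in $H_j$, and let $x\in W_p\cap W_{\tilde p}$.
There are planes $H_i\supset p$ and $H_l\supset\tilde p$, different from $H_j$,
with $|u_i'x|\leq1$ and $|u_l'x|\leq1$. The set $\{i,j,l\}$ is independent,
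because $H_i\cap H_j\cap H_l=p\cap\tilde p=\{0\}$. Lemma~\ref{Lem_rho} gives
$\|x\|^2\leq1+R^2$, that is, $x\in Z$. So the interiors of $W_p$ and
$W_{\tilde p}$ meet only in the interior of $Z$, and the arcs belonging to
different vertices are disjoint. Consequently,
\begin{equation*}
\sum_{p\subset H_j}\left(f(\theta^-_{j,p})+f(\theta^+_{j,p})\right)\leq\pi.
\end{equation*}

Now add these inequalities over $j$. Each angle $\theta_{p,i}$ appears once for
each of the two planes bounding it. By Jensen's inequality,
\begin{equation*}
k\pi\geq2\sum_p\sum_{i=1}^{r_p}f(\theta_{p,i})\geq2\sum_pr_p\,f(\pi/r_p),
\end{equation*}
which is (\ref{eq_angles}).

In the case of equality, strict convexity forces the planes through each vertex
to be equally spaced. The reflection in $H_j$ then maps any other plane $H_i$ to
a plane of $\HH$ through $H_i\cap H_j$. Thus $\{\pm u_1,\dots,\pm u_k\}$ is a
root system and $\HH$ is a reflection arrangement. This last step is
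\cite[Lemma~2.5]{EKR}.
\end{dem}

\subsection{Incidence estimates}

We shall use two published results. The first is the existence of a radial
isotropic position, and the second classifies the real line arrangements with
Hirzebruch's property.

\begin{theo}\label{Th_known}
$(i)$ \emph{(\cite{KT}; see also \cite{Barthe})} Let $v_1,\dots,v_k$ be nonzero
vectors in $\R^3$ such that every subspace of dimension $d\in\{1,2\}$ contains
fewer than $kd/3$ of them. Then there is a nonsingular matrix $T$ such that the
vectors $u_j:=Tv_j/\|Tv_j\|$ satisfy $\sum_ju_ju_j'=\frac k3I_3$.

$(ii)$ \emph{(Panov \cite{Panov})} If each of the $k$ planes of $\HH$ contains
exactly $\frac k3+1$ vertices, then $\HH$ has the incidence structure of the
three coordinate planes, of $\mathsf A_3$, of $\mathsf B_3$ or of $\mathsf H_3$.
In particular, if $k=15$, then $(t_2,t_3,t_5)=(15,10,6)$ and all other $t_r$
vanish.
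\end{theo}

The inequality in part $(ii)$ of the next lemma is due to Langer \cite{Langer}.
Since we need its equality case, we include a proof. The argument is that of de
Borbon and Panov \cite{dBP}; see also \cite[Section~3.2]{KL}.

\begin{lem}\label{Lem_inc}
$(i)$ If some vertex has multiplicity $r$, then
\begin{equation*}
N\geq r+2r(k-r)-\binom{k-r}2.
\end{equation*}

$(ii)$ If all multiplicities are smaller than $2k/3$, then $s\geq0$. If,
moreover, $s=0$, then each plane contains exactly $\frac k3+1$ vertices.
\end{lem}

\begin{dem}
$(i)$ Let $p$ be such a vertex. Each of the $k-r$ planes not containing $p$
contains at least $r$ vertices. A plane $H_i\supset p$ contains at least
$1+(k-r)-\delta_i$ vertices, where $\delta_i$ counts the pairs of planes not
containing $p$ whose intersection lies in $H_i$. Each such pair is counted for at
most one $i$, so $\sum_i\delta_i\leq\binom{k-r}2$. Adding over all planes gives
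the claim.

$(ii)$ The hypothesis implies $k\geq4$, so Theorem~\ref{Th_known}$(i)$ applies to
the normals. A nonsingular linear map preserves incidences, and we may therefore
assume that $\sum_ju_ju_j'=\frac k3I_3$. For a vertex $p$, the matrix
$S_p:=\sum_{H_j\supset p}u_ju_j'$ has rank two and trace $r_p$. Thus
$\mathrm{tr}\,S_p^2\geq r_p^2/2$, with equality only if $S_p$ is $r_p/2$ times
the projector on $p^\perp$. Using (\ref{eq_pairs}),
\begin{equation*}
\frac{k^2}3-k=\sum_{i\neq j}(u_i'u_j)^2=\sum_p\left(\mathrm{tr}\,S_p^2-r_p\right)
\geq\frac12\sum_pr_p(r_p-2)=\frac{k(k-1)-N}2,
\end{equation*}
which is equivalent to $s\geq0$. If $s=0$, equality holds at every vertex. If
$H_j$ contains $n_j$ vertices, we then have
\begin{equation*}
\frac k3-1=\sum_{p\subset H_j}(u_j'S_pu_j-1)
=\sum_{p\subset H_j}\left(\frac{r_p}2-1\right)=\frac{k-1-n_j}2,
\end{equation*}
and so $n_j=\frac k3+1$.
\end{dem}

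For fifteen planes we also need information when $s$ is small and positive.

\begin{lem}\label{Lem_15}
Let $k=15$, and assume that all multiplicities are at most $6$ and that $s\geq1$.
Then $8s+2t_3+t_4+2t_6\geq20$.
\end{lem}

\begin{dem}
Give each vertex the weight $w_p:=\max\{r_p-3,0\}$, and let
$y_j:=\sum_{p\subset H_j}w_p$. Two distinct vertices lie in at most one common
plane. Hence
\begin{equation*}
\sum_jy_j=\sum_pr_pw_p,\qquad
\sum_jy_j^2\leq\Big(\sum_pw_p\Big)^2+\sum_p(r_p-1)w_p^2.
\end{equation*}
Since $y_j$ is an integer, $y_j^2\geq9y_j-20$. With $z:=t_4+3t_6$, these three
relations give
\begin{equation}
(z+2t_5)^2\geq33z+74t_5+18t_6-300. \label{eq_pack}
\end{equation}
Subtracting $N=90+s$ from (\ref{eq_pairs}) we also get
\begin{equation}
3t_3+8z+15t_5=120-s. \label{eq_count}
\end{equation}
In particular, $t_4\equiv z\equiv s\pmod3$.

Assume, reasoning by contradiction, that $8s+2t_3+t_4+2t_6\leq19$. If $s=2$, then
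$t_4=2$ and $t_3=t_6=0$, and (\ref{eq_count}) becomes $15t_5=102$, which is
impossible. So $s=1$. Then $z\in\{1,4,7,10,13\}$, $t_6\leq(z-1)/3$ and
\begin{equation}
2t_3\leq11-z+t_6. \label{eq_small}
\end{equation}
For these five values of $z$, (\ref{eq_count}) gives $t_3+5t_5=37,29,21,13,5$,
while (\ref{eq_small}) gives $t_3\leq5,4,3,2,1$. This excludes $z=10$ and leaves
the four cases below. In the last one, (\ref{eq_small}) also requires $t_6\geq2$.
\begin{equation*}
\begin{array}{c|cccc}
(z,t_3,t_5)&(1,2,7)&(4,4,5)&(7,1,4)&(13,0,1)\\ \hline
\text{left member of (\ref{eq_pack})}&225&196&225&225\\
\text{right member of (\ref{eq_pack})}&\geq251&\geq202&\geq227&\geq239
\end{array}
\end{equation*}
Each case contradicts (\ref{eq_pack}).
\end{dem}

\section{Exact values of the least modulus}

We are now ready to prove the main result.

\begin{theo}\label{Th_main}
Let $k=6$, $9$ or $15$, and let $\HH_k$ be $\mathsf A_3$, $\mathsf B_3$ or
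$\mathsf H_3$, respectively. Every arrangement $\HH$ of $k$ planes in $\R^3$
satisfies $\rho(\HH)\geq\rho(\HH_k)$, with equality only if $\HH$ is the image of
$\HH_k$ under an orthogonal map. In particular, (\ref{eq_values}) holds.
\end{theo}

\begin{dem}
Assume that $\rho(\HH)\leq\rho(\HH_k)$. We have to show that $\HH$ is congruent
to $\HH_k$. According to (\ref{eq_platonic}), Proposition~\ref{Prop_angles}
applies with
\begin{equation*}
R^2=9,\qquad R^2=6(2+\sqrt2),\qquad R^2=6(5+2\sqrt5),
\end{equation*}
respectively. The three values of $R$ are smaller than $\cot\frac\pi{10}$,
$\cot\frac\pi{16}$ and $\cot\frac\pi{24}$. So the largest multiplicity $r^*$ in
$\HH$ satisfies, respectively,
\begin{equation}
r^*\leq4,\qquad r^*\leq7,\qquad r^*\leq11. \label{eq_rstar}
\end{equation}

It suffices to prove that equality holds in (\ref{eq_angles}). Indeed, $\HH$ is
then a reflection arrangement of $k$ planes. By the classification, it is either
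congruent to $\HH_k$ or has a vertex of multiplicity at least $k-1$, and the
latter is excluded by (\ref{eq_rstar}).

\medskip\noindent\emph{Step 1: three identities.} For $k=6$ we have
$\cos2\tau_3=\frac13=\sin\tau_2$, so
\begin{equation}
\tau_2+2\tau_3=\frac\pi2. \label{eq_id6}
\end{equation}
For $k=9$ we have $\cos2\tau_2=\frac{4+\sqrt2}6$,
$\cos2\tau_3=\frac{\sqrt2}2$ and $\cos2\tau_4=\frac{4-\sqrt2}6$. The squares of
the first and the last add up to one, and therefore
\begin{equation}
\tau_2+\tau_4=2\tau_3=\frac\pi4. \label{eq_id9}
\end{equation}
For $k=15$ we have $\cos2\tau_3=\frac2{\sqrt5}$ and $\cos2\tau_5=\frac23$. Then
$2\tau_3+2\tau_5<\frac\pi2$ and
$\sin(2\tau_3+2\tau_5)=\frac{10+2\sqrt5}{15}=\cos2\tau_2$, whence
\begin{equation}
\tau_2+\tau_3+\tau_5=\frac\pi4. \label{eq_id15}
\end{equation}

\medskip\noindent\emph{Step 2: an equivalent form of (\ref{eq_angles}).} Let
$r_0:=3,4,5$ for $k=6,9,15$. Define $\xi$ and $\eta$ by requiring that
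$\tau_r=\xi+\eta(r-1)$ for $r=2$ and $r=r_0$, and put
\begin{equation*}
d_r:=r\left(\tau_r-\xi-\eta(r-1)\right).
\end{equation*}
By (\ref{eq_pairs}) and the definition of $s$,
\begin{equation*}
\sum_rr\tau_rt_r=k\left[\left(\frac k3+1\right)\xi+(k-1)\eta\right]
+\xi s+\sum_rd_rt_r.
\end{equation*}
By (\ref{eq_id6})--(\ref{eq_id15}), the bracket equals $\frac\pi2$ for $k=6$ and
$k=9$, and $\frac\pi2-\frac23d_3$ for $k=15$. Thus (\ref{eq_angles}) can be
rewritten as
\begin{equation}
\xi s+\sum_rd_rt_r\leq
\begin{cases}0&\text{if }k=6\text{ or }9,\\ 10\,d_3&\text{if }k=15,\end{cases}
\label{eq_lin}
\end{equation}
and we must show that equality holds in (\ref{eq_lin}).

The following values of $\tau_r$ have an error below $10^{-5}$.
\begin{equation*}
\begin{array}{c|cccccc}
k&\tau_2&\tau_3&\tau_4&\tau_5&\tau_6&\tau_7\\ \hline
6&0.33984&0.61548&0.93523&&&\\
9&0.22278&0.39270&0.56262&0.74775&0.96944&1.31718\\
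15&0.13304&0.23182&0.32598&0.42053&0.51789&0.62016
\end{array}
\end{equation*}
For $k=15$, the values of $\tau_8,\dots,\tau_{11}$ are $0.73000$, $0.85152$,
$0.99270$ and $1.17473$. We have $d_2=d_{r_0}=0$ by definition, and $d_3=0$ for
$k=9$ by (\ref{eq_id9}). The table shows that $\xi$ and all other $d_r$ in the
range (\ref{eq_rstar}) are positive, and that $d_7>2\xi$ for $k=9$. For $k=15$ it
gives
\begin{equation*}
d_3<0.00892,\quad\xi>0.037,\quad d_4>0.005,\quad d_6>0.009,\quad
d_r>0.055\ \ (7\leq r\leq11).
\end{equation*}
Consequently, for $k=15$,
\begin{equation}
\xi>4d_3,\qquad d_4>\tfrac12d_3,\qquad d_6>d_3,\qquad
d_r>6d_3\ \ (7\leq r\leq11). \label{eq_ratios}
\end{equation}

\medskip\noindent\emph{Step 3: six and nine planes.} Let $k=6$. Then $s\geq0$, by
Lemma~\ref{Lem_inc}$(ii)$ if $r^*\leq3$, and by Lemma~\ref{Lem_inc}$(i)$ if
$r^*=4$. So the left member of (\ref{eq_lin}) is nonnegative and equality holds.

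Let $k=9$. If $r^*=7$, Lemma~\ref{Lem_inc}$(i)$ gives $s\geq-2$. The left member
of (\ref{eq_lin}) is then at least $d_7-2\xi>0$, which is impossible. In the
remaining cases $s\geq0$, by Lemma~\ref{Lem_inc}$(ii)$ if $r^*\leq5$, and by
Lemma~\ref{Lem_inc}$(i)$ if $r^*=6$. Again equality holds.

\medskip\noindent\emph{Step 4: fifteen planes.} For $r^*=7,8,9,10,11$,
Lemma~\ref{Lem_inc}$(i)$ gives $N\geq91,99,102,100,93$, respectively, so that
$s\geq1$. By (\ref{eq_ratios}), the left member of (\ref{eq_lin}) would be at
least $\xi+d_{r^*}>10d_3$. Hence $r^*\leq6$, and $s\geq0$ by
Lemma~\ref{Lem_inc}$(ii)$.

If $s\geq1$, then (\ref{eq_ratios}) and Lemma~\ref{Lem_15} yield
\begin{equation*}
\xi s+\sum_rd_rt_r>\frac{d_3}2\,(8s+2t_3+t_4+2t_6)\geq10d_3,
\end{equation*}
contradicting (\ref{eq_lin}). Therefore $s=0$. By Lemma~\ref{Lem_inc}$(ii)$,
every plane contains exactly six vertices, and Theorem~\ref{Th_known}$(ii)$ gives
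$t_3=10$. So equality holds in (\ref{eq_lin}), and the proof is complete.
\end{dem}

Combining this result with Theorem~\ref{Th_red} and Remark~\ref{Rem_rho}$(i)$, we
obtain optimal bounds for the argmin mapping.

\begin{cor}\label{Cor_main}
Let $n\geq3$, and assume that some minimal KKT set has deficiency $3$ and at
least $k$ traces. Then
\begin{equation*}
\lipS^2\geq
\begin{cases}
n+7&\text{if }k=6,\\
n+10+6\sqrt2&\text{if }k=9,\\
n+28+12\sqrt5&\text{if }k=15.
\end{cases}
\end{equation*}
For every $n\geq3$, each bound is attained by a metric projection. If equality
holds and there are exactly $k$ traces, then they are the mirrors of a regular
tetrahedron, a cube or a regular icosahedron, respectively.
\end{cor}

In terms of inradii, Theorem~\ref{Th_main} proves \cite[Conjecture~1]{BL} and
adds uniqueness.

\begin{cor}
Any $6$, $9$ or $15$ distinct great circles on the unit sphere of $\R^3$
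determine a cell whose inradius is at most
\begin{equation*}
\arctan\frac13,\qquad\arctan\sqrt{\frac{2-\sqrt2}{12}},\qquad
\arctan\sqrt{\frac{5-2\sqrt5}{30}},
\end{equation*}
respectively. Some cell has strictly smaller inradius unless the circles are cut
by the mirrors of the corresponding Platonic solid.
\end{cor}

\section{Conclusions}

The formula of \cite{CFP} shows that a convex quadratic problem may have a finite
Lipschitz modulus without the NC. We have seen that, for normalized constraints,
this modulus must then grow at least linearly with the number of traces, whatever
the matrix $Q$. Corollary~\ref{Cor_inf} identifies the best possible bound. It is
explicit for deficiency two (Remark~\ref{Rem_rho}) and for deficiency three with
$6$, $9$ or $15$ traces (Corollary~\ref{Cor_main}).

Let us return to the metric projection in $\R^n$, $n\geq2$, at a feasible point
where $k$ pairwise nonparallel constraints with unit normals are active. The
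lower estimate provided by the minimal KKT sets \cite[Proposition~4]{CFP} equals
$1$ in this situation. By Remark~\ref{Rem_traces}$(ii)$ and
Theorems~\ref{Th_red} and~\ref{Th_gauss}, the true modulus always exceeds
$\sqrt{2/\pi}\,k/\sqrt n$. In $\R^3$, the most stable systems with exactly $6$,
$9$ or $15$ such constraints come from the Platonic solids.

Some questions remain open. Corollary~\ref{Cor_exc} shows that $\mathsf E_8$ and
the other arrangements in the table maximize $k$ for their value of $\rho$. We
have not proved that they minimize $\rho$ for their value of $k$. Nor have we
closed the gap, of less than $2.4\%$, in Proposition~\ref{Prop_upper}$(ii)$.
Formula (\ref{eq_ADE}) suggests the conjecture
\begin{equation*}
\Lambda(k,q)^2\geq\frac{k(2k+q)}{3q},
\end{equation*}
which would give $K=\sqrt{2/3}$ and the optimality of all arrangements of types
$\mathsf A$, $\mathsf D$ and $\mathsf E$. Theorem~\ref{Th_main} confirms it for
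$(k,q)=(6,3)$, where it holds with equality.

\end{document}
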